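# Depth-Aware Robustness Certificates for Graphs: Optimal Radii of Sparse Smoothing for Message-Passing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The certificate for sparsity-aware randomized smoothing is tight when the base classifier is arbitrary. On graphs, the base classifier is usually a message-passing network with a known number of layers $L$. We ask how many edges can be certified from this one extra number, with no assumption on weights, width, numerical precision or readout. We study graph classification on $n$-node graphs with bounded degree and no rare attributes. On every such graph the optimal addition radius has order $(\log n/\log\log n)^{1/\lceil L/2\rceil}$, uniformly in $L$. The constant radius of the model-agnostic certificate therefore has the right order exactly when $L=\Omega(\log\log n)$. The worst-case deletion radius is $\Theta(\sqrt n)$ for $L\le 2$ and $n^{1/M+o(1)}$ for fixed $L\ge3$, where $M$ is the largest possible number of non-backtracking walks of length below $L$ between two nodes. The proofs rest on an identity that writes the Weisfeiler–Leman histogram of any graph as a signed sum of histograms of trees.

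## 1 Introduction

A robustness certificate proves that no perturbation from a given set changes a prediction. How much it can prove depends on what it knows about the model. Randomized smoothing (Lécuyer et al., 2019; Cohen et al., 2019) knows very little. It takes a majority vote over noisy inputs and uses only the probability of the winning class.

Bojchevski et al. (2020) adapted this technique to sparse graphs. They delete each edge with probability $p_-$ and insert each non-edge with a much smaller probability $p_+$. Their certificate is tight over all base classifiers, and they list as a limitation that it uses no property of the model. This has a price. Keeping a bounded-degree graph sparse forces $p_+=O(1/n)$, and at a fixed class probability both radii are then bounded by constants. The worst-case classifier simply inspects the attacked entries of the adjacency matrix.

A message-passing Graph Neural Network (GNN) cannot do that. With $L$ layers it sees only how many nodes have each Weisfeiler–Leman color after $L$ rounds. *If we know nothing about a GNN except its depth, what is the largest radius that we can certify?* The difficulty is that the number of colors grows with $n$, and a network may react to a single occurrence of a rare color. We find that these rare colors determine how the radii depend on depth. We make two contributions:

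1. **Addition certificates**: The optimal radius has order $(\log n/\log\log n)^{1/\lceil L/2\rceil}$ on every graph in our class. The constants do not depend on $L$, and the attacker has no local budget.
2. **Deletion certificates**: At any fixed depth the radius is polynomial in $n$, and we determine the worst-case exponent. For maximum degree $\Delta$ it is $1/2$ with one or two layers and $1/\Delta$ with three. For $\Delta\ge3$ it then decays exponentially in $L$.

The main idea is that the noise creates many small components, whose numbers fluctuate. An exact identity shows that flipping an edge has the same effect on the histogram as assembling a few such components and dismantling a few others. This holds even if the edge lies in a dense motif that the noise would never create. The flip is hidden as long as the required components are frequent, and we give attacks that succeed once they are not.

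## 2 Background and Preliminaries

Graphs are simple and undirected, and $|Z|$ is the number of nodes of $Z$. Nodes carry attributes from a finite set, which may have a single element. Isomorphisms and embeddings (injective homomorphisms) preserve attributes unless stated otherwise.

Fix $\Delta\ge2$ and $\eta>0$. A graph on $\{1,\dots,n\}$ is *admissible* if its degrees are at most $\Delta$ and every attribute value occurs at least $\eta n$ times. Throughout, $n$ is sufficiently large. The propositions are proved in Appendix A.

### 2.1 Sparsity-Aware Smoothing

The random graph $\phi(G)$ omits each edge of $G$ with probability $p_-$ and includes each non-edge with probability $p_+$, independently. We fix any $p_-\in(0,1)$ and $\lambda>0$, and set $p_+=\lambda/n$. Given a base classifier $f$, the smoothed classifier returns the most likely value of $f(\phi(G))$. We fix a lower bound $p\in(1/2,1)$ on the probability of the predicted class $y$.

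### 2.2 Message Passing and Color Histograms

Let $c_0(z)$ be the attribute of node $z$. Let $c_{i+1}(z)$ consist of $c_i(z)$ and the multiset of the values $c_i$ at its neighbors. We call $c_L(z)$ the *color* of $z$. The *histogram* $h(Z)$ is the integer vector that counts the nodes of each color.

Let $\mathcal H_L$ be the set of classifiers, possibly randomized, that depend on $Z$ only through $h(Z)$. It contains every $L$-layer message-passing network with a permutation-invariant readout. Sufficiently large such networks distinguish all histograms on $n$ nodes (Xu et al., 2019; Morris et al., 2019).

We use three standard facts. The first two follow by induction on $L$, and the third is Lemma 2.6 of Krebs & Verbitsky (2015).

- **Locality.** The color of $z$ depends only on the subgraph formed by $z$ and the edges with an endpoint within distance $L-1$ of $z$.
- **Covers.** Covering maps preserve colors.
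- **Unfolding.** The color of $z$ determines the rooted tree $U_L(z)$ of non-backtracking walks of length at most $L$ from $z$.

The best certificate that knows only $p$ and $L$ is
$$\rho^L_{G,\tilde G}(p)=\min\big\{\Pr(f(\phi(\tilde G))=y):\ f\in\mathcal H_L,\ \Pr(f(\phi(G))=y)\ge p\big\}.$$
Let $D(G,\tilde G)$ be the total variation distance between $h(\phi(G))$ and $h(\phi(\tilde G))$. Then
$$\rho^L_{G,\tilde G}(p)\ge p-D(G,\tilde G).\tag{1}$$

## 3 Threat Model

Following Bojchevski et al. (2020), the ball $\mathcal B_{r_a,r_d}(G)$ contains all graphs obtained from $G$ by at most $r_a$ edge additions and at most $r_d$ edge deletions. Attributes stay fixed. The ball is *certified* if $\rho^L_{G,\tilde G}(p)>1/2$ for all its members $\tilde G$.

We write $r_a^*(G)$ for the largest $r$ such that $\mathcal B_{r,0}(G)$ is certified, and define $r_d^*(G)$ likewise from $\mathcal B_{0,r}(G)$. A lower bound on these radii is a guarantee for every network of depth $L$. An upper bound limits every certificate that knows only $p$ and $L$.

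## 4 Hiding an Edge in the Noise

By the triangle inequality we can bound $D$ one edge at a time. Below, $K$ denotes large constants that may change from line to line. They depend only on $\Delta,\eta,\lambda,p_-$, and not on $L$.

### 4.1 Unfolding the Histogram

Let $F$ be a finite graph. For each node $z$ of $F$, let $X_z$ be a finite connected rooted graph whose root has the attribute of $z$. We form $F[X]$ by gluing the root of each *attachment* $X_z$ to $z$. Let $\hat F$ be the universal cover of $F$, taken componentwise. In $\hat F[X]$ every lift of $z$ carries its own copy of $X_z$.

For a node $a$ of $\hat F$, let $Y_a$ be the subgraph of $\hat F[X]$ induced by

- the nodes of $\hat F$ within distance $L$ of $a$, and
- the entire attachments of those within distance $L-1$ of $a$.

For an edge $aa'$ of $\hat F$ let $Y_{aa'}=Y_a\cap Y_{a'}$. The part of such a graph that lies in $\hat F$ is a tree, which we call its *core*. Up to isomorphism these graphs depend only on the underlying node or edge of $F$.

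**Proposition 1.** *We have*
$$h(F[X])=\sum_{z\in V(F)}h(Y_z)-\sum_{zz'\in E(F)}h(Y_{zz'}).$$
*The identity remains true if a set of edges is removed from $F[X]$ and their lifts are removed from every graph on the right.*

With trivial attachments, all graphs on the right are trees. For example, the histogram of a triangle is three times that of a path on $2L+1$ nodes minus three times that of a path on $2L$ nodes.

### 4.2 Kept Edges and Noise Edges

Let $G$ be admissible, and let $G'$ arise from $G$ by adding a set $A$ of at most $r\ge0$ edges. Put $d=\Delta+r+\lambda$. Let $R$ contain each node pair independently with probability $p_+$. Independently, let $B$ contain each edge of $G'$ with probability $s=1-p_-/(1-p_+)$. Then $B\cup R$ has the law of $\phi(G')$. We call the edges of $B$ *kept edges* and those of $R\setminus B$ *noise edges*.

Fix an edge $e=uv$ of $G'$, force it into $B$, and let $Z=B\cup R$. The laws of $\phi(G')$ and $\phi(G'-e)$ are both mixtures of the laws of $Z$ and $Z-e$. Hence
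$$D(G',G'-e)\le \mathrm{TV}\big(h(Z),h(Z-e)\big).$$
Let $I$ be the set of nodes at distance less than $2L$ from $\{u,v\}$ in $Z$, and let $N$ be the graph formed by the edges that meet $I$. By locality, removing $e$ can recolor only nodes within distance $L-1$ of $\{u,v\}$, and their colors can be computed in $N$. Thus
$$h(Z)-h(Z-e)=h(N)-h(N-e).\tag{2}$$

A *type* is an isomorphism class $J$ of connected graphs with at most $\Delta^{2L+1}$ nodes. Its frequency is
$$\pi_J=\frac{\mathrm{emb}(J)}{n\,\kappa^{|J|}},$$
where $\mathrm{emb}(J)$ counts embeddings into $G$ and $\kappa\ge\Delta$ is a constant, independent of $L$, that we fix in the proof of Proposition 2. We have $\pi_J\le1$. A type is *common* if $\pi_J\ge n^{-1/2}$. Single nodes have $\pi_J\ge\eta/\kappa$ and are common.

Suppose that the edges of a graph are marked as kept or noise. Its *pieces* are the components left after removing the noise edges. A *pattern* is a connected marked graph $Y$ whose noise edges are bridges and whose pieces have common types. We set
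$$w(Y)=\frac1{\mathrm{aut}(Y)}\prod_{\text{pieces }J}\pi_J,\qquad \delta(Y)=h(Y)-\sum_{\text{pieces }J}h(J).$$
Here $\mathrm{aut}$ counts the automorphisms that preserve the marks, and also the root if there is one. Note that $w(Y)\le1$. The vector $\delta(Y)$, which is defined for any marked graph, is the effect of assembling $Y$ from its pieces.

Let $F$ be the piece of $N$ that contains $e$. Let $\mathcal E$ be the event, determined by $(B,N)$, that

- **(E1)** every noise edge of $N$ is a bridge of $N$;
- **(E2)** every piece of $N$ other than $F$ is a subgraph of $G$ of common type;
- **(E3)** for every common $J$, at least $n\pi_J$ components of $B$ have type $J$ and are disjoint from $N$.

On $\mathcal E$ we have $N=F[X]$, where $X_z$ is the component of $z$ in $N-E(F)$. Each $X_z$ is a rooted pattern. Its root is a piece by itself, and all its nodes are within distance $2L$ of the root.

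**Proposition 2.** *We have $\Pr(\mathcal E^c)\le\exp(K^L)\,d^{KL}n^{-1/2}$. For every set $S$ of nodes and all rooted patterns $(P_z)_{z\in S}$,*
$$\Pr\big(\mathcal E,\ S\subseteq V(F),\ X_z\cong P_z\text{ for all }z\in S\big)\le\prod_{z\in S}K^{|P_z|}w(P_z).\tag{3}$$

### 4.3 Shifts Concealed by the Noise

**Proposition 3.** *Condition on any value of $(B,N)$ in $\mathcal E$. For every pattern $Y$,*
$$\mathrm{TV}\big(h(Z),\,h(Z)+\delta(Y)\big)\le K^{|Y|}\big(n\,w(Y)\big)^{-1/2}.$$

To combine the propositions, re-mark the edges of $F$ as noise. Then $F[X]$ and $(F-e)[X]$ have the same pieces, so (2) equals $\delta(F[X])-\delta((F-e)[X])$. By Proposition 1 this is a sum $\sum_{Y\in\mathcal Y}\pm\delta(Y)$ over a list $\mathcal Y$ of at most $2|F|^2$ patterns. The list is determined by $N$, and total variation is subadditive over shifts. Therefore
$$D(G',G'-e)\le\Pr(\mathcal E^c)+\mathbb E\Big[\mathbf 1_{\mathcal E}\min\Big\{1,\sum_{Y\in\mathcal Y}K^{|Y|}\big(n\,w(Y)\big)^{-1/2}\Big\}\Big].\tag{4}$$

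Suppose that the core of $Y\in\mathcal Y$ has $k$ nodes, which carry the rooted patterns $P_1,\dots,P_k$. A bare node counts as a one-node pattern. Exactly $\prod_i\mathrm{aut}(P_i)$ automorphisms fix the core pointwise, and they form a subgroup of index at most $|Y|^k$. Hence
$$w(Y)\ge|Y|^{-k}\prod_{i=1}^k w(P_i).\tag{5}$$

## 5 Depth-Aware Certificate

### 5.1 Edge Additions

Put $\Lambda=\log n/\log\log n$ and $\ell=\lceil L/2\rceil$.

**Proposition 4.** *There are constants $c,C,n_0>0$, depending only on $\Delta,\eta,\lambda,p_-,p$, such that for all $n\ge n_0$, all $L\ge1$ and all admissible $G$,*
$$\big\lfloor c\,\Lambda^{1/\ell}\big\rfloor\le r_a^*(G)\le C\,\Lambda^{1/\ell}.$$
*Moreover, $D(G,\tilde G)\le1/\log n$ whenever $\tilde G$ arises from $G$ by at most $c\Lambda^{1/\ell}$ additions.*

**Depth threshold.** The depth may grow with $n$. The addition radius tends to infinity if and only if $L=o(\log\log n)$.

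**Layers count in pairs.** Passing from $2\ell-1$ to $2\ell$ layers does not change the order of the radius. At every depth, an attack of optimal order joins two hubs to a set of common neighbors. A walk that alternates between the hubs branches at every second step.

### 5.2 Edge Deletions

The *multiplicity* $M_L(G)$ is the maximum, over nodes $z,z'$, of the number of non-backtracking walks of length at most $L-1$ from $z$ to $z'$. Deleting edges cannot increase it. It equals $1$ if and only if $G$ has no cycle of length at most $2L-2$, which always holds for $L\le2$.

**Proposition 5.** *Fix $L$, $M$ and $\theta\in(0,1/2]$ with $\theta M<1$. If admissible graphs $G,\tilde G$ have multiplicity at most $M$ and differ in $r$ edges, then $D(G,\tilde G)=O(rn^{-\theta})$, uniformly over the graphs. In particular, $r_d^*(G)=\Omega(n^\theta)$.*

**Proposition 6.** *Fix $L$.*

*(i) There is a constant $C$ such that $r_d^*(G)\le C\sqrt n$ for every admissible $G$ with at least $C\sqrt n$ edges.*

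*(ii) Fix $\varepsilon\in(0,1/2)$ and an unattributed graph $Q$ with $M_L(Q)=M\ge2$. Let $G_0$ be admissible with multiplicity $1$, and let the $n$-node graph $G_1$ contain $\lceil n^{1/M+\varepsilon}\rceil$ node-disjoint copies of $Q$. Then $D(G_0,G_1)\to1$.*

**The exponent is optimal.** If the multiplicity is $1$ and the graph has enough edges for (i), then $r_d^*=\Theta(\sqrt n)$. For larger multiplicity, take $Q$ with degrees at most $\Delta$, and let $G$ consist of the copies in (ii) and a disjoint path. Deleting the edges of the copies shows that $r_d^*(G)=O(n^{1/M+\varepsilon})$. The reason is that a single node of unusually high noisy degree appears $M$ times in one unfolding tree. Without short cycles, the same color would need $M$ such nodes.

**Dependence on depth.** Let $M^*$ be the largest multiplicity of a graph with degrees at most $\Delta$. For fixed $L\ge3$ we obtain
$$\min_{G\text{ admissible}}r_d^*(G)=n^{1/M^*+o(1)}.$$
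For $L=3$ a walk between given nodes is determined by its first step, and the clique on $\Delta+1$ nodes shows that $M^*=\Delta$. For fixed $\Delta\ge3$, counting all walks and applying the pigeonhole principle in this clique gives $M^*=\Theta((\Delta-1)^L)$.

**Joint perturbations.** By (1) and the triangle inequality through $G\cap\tilde G$, the ball $\mathcal B_{r_a,r_d}(G)$ is certified with $r_a=\Omega(\Lambda^{1/\ell})$ and $r_d=\Omega(n^\theta)$ simultaneously.

**Local budgets.** Suppose that the attacker must keep all degrees at most $\Delta$, and fix $L\ge3$. Proposition 5 then certifies $n^{1/M^*-o(1)}$ flips of either kind. The exponent is optimal on every admissible graph of multiplicity $1$, because the attacker can isolate nodes and plant the copies in (ii) on them.

### 5.3 Comparison with Existing Certificates

Consider the model-agnostic certificate with the same noise. A classifier that checks whether any attacked pair is present shows that it certifies only
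$$r_a<\frac{\log 2}{\log(1/p_-)},\qquad r_d<\frac{\log(1/(1-p))}{\log(1/p_-)}.$$
To reach $n^\theta$ deletions it needs $1-p=\exp(-\Omega(n^\theta))$, and hence exponentially many Monte Carlo samples. Our certificates need only a constant margin $p-1/2$. Table 1 summarizes the gap.

| Base classifier | Additions (every graph) | Deletions (worst graph) |
|---|---|---|
| Arbitrary | $O(1)$ | $O(1)$ |
| $L=1,2$ | $\Theta(\Lambda)$ | $\Theta(\sqrt n)$ |
| $L=3$ | $\Theta(\Lambda^{1/2})$ | $n^{1/\Delta+o(1)}$ |
| Fixed $L\ge3$ | $\Theta(\Lambda^{1/\lceil L/2\rceil})$ | $n^{1/M^*+o(1)}$ |

*Table 1. Optimal certified radii on admissible graphs.*

The gain for additions needs the inserted noise edges. With $p_+=0$ a degree above $\Delta$ never occurs on the clean input, so planting a bounded number of stars defeats every certificate.

It also needs more than permutation invariance. A clique on $\Delta+3$ nodes in $\phi(G)$ has a spanning tree that avoids two noise edges, so it occurs with probability $O(1/n)$ by fact (C1) in Appendix A. An invariant classifier that looks for this clique reacts to a bounded number of planted copies.

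## 6 Related Work

Tight smoothing certificates for discrete data were developed by Lee et al. (2019) and Bojchevski et al. (2020). Gao et al. (2020) and Wang et al. (2021) certify graph classifiers with symmetric edge flips. These certificates are model-agnostic. Xia et al. (2024) vote over a partition of the edges, so a radius of $r$ leaves an average voter an $O(1/r)$ fraction of them. Stability bounds such as that of Chuang & Jegelka (2022) depend on Lipschitz constants, which we do not restrict.

Gray-box certificates are closest to our work. Schuchardt & Günnemann (2022) restrict the worst-case classifier to be invariant, and our definition of $\rho^L$ follows their principle. They obtain tight certificates for translations and rotations of point clouds. For graphs, Schuchardt et al. (2023) extend certified regions to isomorphic inputs. Schuchardt et al. (2021) and Scholten et al. (2022) use receptive fields and message passing to certify node-level predictions. None of these works determines the optimal radius as a function of depth.

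Several ideas in our proofs have precedents. The link between colors and universal covers goes back to Angluin (1980). Dvořák (2010) and Dell et al. (2018) characterize color refinement by tree homomorphism counts. The node-minus-edge form of Proposition 1 is the counting scheme of the Bethe approximation (Yedidia et al., 2005). Hiding a change among lookalikes produced by noise underlies privacy amplification by shuffling (Balle et al., 2019; Feldman et al., 2021), although there the records are randomized independently. Bounding the effect of a shift by the concentration of forward and backward moves, as in Proposition 3, is in the spirit of Röllin & Ross (2015).

## 7 Conclusion

Knowing only the depth of a message-passing network changes the order of the radii that sparse smoothing can certify. We determined the addition radius for every admissible graph and every depth, and the worst-case deletion exponent for every fixed depth. The model-agnostic addition certificate becomes tight up to constants only at depth of order $\log\log n$.

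## A Proofs

There are at most $4^j$ rooted trees with $j$ edges. We also use two facts in which attributes are ignored.

**(C1)** Let $T$ be a forest with $j$ edges, and prescribe the image of one root in each tree. The expected number of embeddings of $T$ into $G'\cup R$ is at most $d^j$. If $i$ given non-adjacent pairs of $T$ must also land in $R$, it is at most $d^jp_+^i$. Indeed, pairs are independent and all expected degrees are at most $d$, so we can sum out the leaves one by one.

**(C2)** Suppose that all nodes of a graph are within distance $k$ of $z$, and that an edge lies on a cycle. Then this edge lies on the cycle of a connected unicyclic subgraph that contains $z$ and has at most $2k+1$ edges. To see this, take a breadth-first tree from $z$ and a fundamental cycle through the edge.

### Proof (Proposition 1)

Both sides are additive over components, so let $F$ be connected. Call the nodes and edges of $\hat F$ *cells*. For a cell $b$ and a node $x$ of $\hat F[X]$, let $\psi(b,x)$ be the unit vector of the color of $x$ in $Y_b$, with a minus sign if $b$ is an edge. Put $\psi(b,x)=0$ if $x\notin Y_b$.

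Fix $x$, and let $o$ be the node of $\hat F$ whose attachment contains $x$. For a node $a\ne o$ of $\hat F$, let $a'$ be its neighbor toward $o$. The map $a\mapsto aa'$ is a bijection onto the edges of $\hat F$. A node of $Y_a\setminus Y_{a'}$ lies on the side of $a$ and is one of the following:

- a node of $\hat F$ at distance $L+1$ from $a'$;
- a non-root node of an attachment whose root is at distance $L$ from $a'$.

In both cases its distance from $x$ exceeds $L$. So $x$ belongs to $Y_a$ if and only if it belongs to $Y_{aa'}$, and by locality it then has the same color in both. Thus $\psi(a,x)+\psi(aa',x)=0$, and $\sum_b\psi(b,x)=\psi(o,x)$. The graph $Y_o$ contains all nodes within distance $L$ of $x$. Hence $\psi(o,x)$ records the color of $x$ in $\hat F[X]$, which is the color of its projection in $F[X]$.

The deck group of $\hat F$ preserves $\psi$. It acts freely on the nodes of $\hat F[X]$. It also acts freely on cells, since the two ends of an edge have different projections. Now sum $\psi$ over the orbits of pairs $(b,x)$, of which only finitely many contribute. Fixing representatives for $x$ gives the left side of the identity, and fixing representatives for $b$ gives the right side.

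Removing edges together with their lifts preserves the covering and does not decrease distances. The same argument therefore proves the second claim. $\square$

### Proof (Proposition 2)

There are at most $\exp(K^L)$ types, and all nodes of $N$ are within distance $2L+1$ of $u$ in $N$.

*Condition (E1).* If it fails, (C2) gives a tree that contains $u$, has at most $4L+2$ edges, and has two non-adjacent nodes joined by a noise edge. By (C1) this has probability at most $K^Ld^{4L+2}p_+$.

*Condition (E2).* Let $V_0$ consist of the endpoints of $A$ and all nodes covered by embeddings of uncommon types into $G$. Then $|V_0|\le2r+\exp(K^L)\sqrt n$. Under (E1), a piece other than $F$ has radius at most $2L$, so it has at most $\Delta^{2L+1}$ nodes if it lies in $G$. A piece that violates (E2) therefore meets $V_0$. This gives a path of length at most $2L+1$ from $u$ to $V_0$ that uses a noise edge. Cutting the path at that edge and applying (C1) bounds the probability by $|V_0|(2L+1)^2d^{2L}p_+$.

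*Condition (E3).* Let $J$ be a common type with $k$ nodes. Each node of $G$ is covered by at most $k\Delta^k$ embeddings of $J$. We can thus greedily select at least $\mathrm{emb}(J)/(k^2(\Delta+1)\Delta^k)$ embeddings whose images are disjoint and pairwise non-adjacent in $G$.

Consider $B$ before $e$ is forced into it. Call a selected embedding successful if, among the edges of $G$ that meet its image, exactly the images of the edges of $J$ are kept. These events are independent, and each has probability at least $\min(s,1-s)^{\Delta k}$. Since $s$ is bounded away from $0$ and $1$, we can fix $\kappa$, independently of $k$, so that the expected number of successes is at least $4n\pi_J$. By Chebyshev's inequality there are at least $2n\pi_J$ successes, except with probability $1/(n\pi_J)\le n^{-1/2}$.

A successful image that avoids $N$ and the endpoints of $A$ is a component of $B$. This excludes at most $|N|+2r$ images. By (C1) and Markov's inequality, $|N|+2r\le\sqrt n\le n\pi_J$ except with probability $(d^{2L+2}+2r)n^{-1/2}$. A union bound over the types and the three conditions proves the first claim.

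*Inequality (3).* On the event in question, the disjoint union of the $P_z$ has at least $\prod_z\mathrm{aut}(P_z)$ embeddings that send each root to its node $z$, kept edges into $G$, and noise edges into $R$. There is one noise edge for each non-root piece. The expected number of such embeddings is therefore at most
$$\prod_{\text{non-root pieces }J}\mathrm{emb}(J)\,p_+=\prod_{\text{non-root pieces }J}\lambda\kappa^{|J|}\pi_J .$$
Each root piece has frequency at least $\eta/\kappa$, so Markov's inequality gives (3). $\square$

### Proof (Proposition 3)

Given $B$, the event that $N$ takes a particular value depends only on the pairs that meet the corresponding set $I$. Call a pair *free* if it is not in $B$ and avoids $I$. Under our conditioning, the free pairs are still noise edges independently with probability $p_+$. Call a component of $B$ *spare* if it is disjoint from $N$. No edge joins a spare component to $I$.

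Let $Y$ have $k$ nodes and $j$ pieces, and hence $j-1$ noise edges. Put $m=nw(Y)\le n$. We may assume $m\ge4k^2$, since otherwise the bound exceeds $1$. Each piece $J$ of $Y$ has at least $n\pi_J\ge m$ spare copies.

A *placement* $\sigma$ is an injective map that sends every piece of $Y$ isomorphically onto a spare component. The set $\Sigma$ of placements satisfies $|\Sigma|\ge\prod_J(n\pi_J/2)$, where the product runs over the pieces. Define two events:

- $E_\sigma$: the noise edges that meet the image of $\sigma$ are exactly the images of the noise edges of $Y$;
- $E'_\sigma$: no noise edge meets the image of $\sigma$.

The number of free pairs that meet the image is at most $kn$ and does not depend on $\sigma$. So $q=\Pr(E_\sigma)$ and $q'=\Pr(E'_\sigma)$ do not depend on $\sigma$, and
$$q'\ge K^{-k},\qquad |\Sigma|\,q\ge|\Sigma|\,p_+^{j-1}q'\ge K^{-k}m\,\mathrm{aut}(Y).$$

Under $E_\sigma$ the image is a component isomorphic to $Y$, and under $E'_\sigma$ it consists of the separate pieces. The rest of $Z$ has the same law in both cases. Put
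$$W=\frac1{|\Sigma|q}\sum_\sigma\mathbf 1_{E_\sigma},\qquad W'=\frac1{|\Sigma|q'}\sum_\sigma\mathbf 1_{E'_\sigma}.$$
Both have mean $1$, and for every function $g$ with values in $[0,1]$,
$$\mathbb E\big[W g(h(Z))\big]=\mathbb E\big[W'g(h(Z)+\delta(Y))\big].$$
The total variation distance is therefore at most $\sqrt{\operatorname{Var}W}+\sqrt{\operatorname{Var}W'}$.

If $\sigma$ and $\tau$ have disjoint images, their events share exactly $k^2$ pairs, all required to be absent. The joint probability is then the product of the probabilities times $(1-p_+)^{-k^2}\le1+Kk^2/n$. This holds for both kinds of events.

If the images overlap, $E_\sigma$ and $E_\tau$ can both occur only when the images coincide and $\sigma^{-1}\tau$ is an automorphism of $Y$. For $W'$, note that each piece of a uniform placement lands on a uniform spare copy. Two independent uniform placements thus overlap with probability at most $k^2/m$. We obtain
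$$\operatorname{Var}W\le\frac{Kk^2}n+\frac{\mathrm{aut}(Y)}{|\Sigma|q},\qquad \operatorname{Var}W'\le\frac{Kk^2}n+\frac{k^2}{mq'}.$$
Both are at most $K^k/m$. $\square$

### Proof (Proposition 4)

**Lower bound.** Let $1\le r\le c\Lambda^{1/\ell}$, so that $(r/c)^\ell\le\Lambda$. For any given constant $K$, a small enough $c$ ensures
$$K^L\le\sqrt{\log n},\qquad d^\ell\le\log n,\qquad K^Lr^\ell\le\Lambda/4.\tag{6}$$
We add the edges one at a time. Since $r\le\log n$, it suffices to bound (4) by $(\log n)^{-2}$. By Proposition 2 and (6), $\Pr(\mathcal E^c)\le n^{-1/2+o(1)}$.

*The attachments are small.* Put $\xi=9\log\log n$. Every node of $F$ is within distance $2L+1$ of $u$ in $G'$, which leaves at most $d^{2L+2}\le(\log n)^6$ candidates. Fix a candidate $z$ and run breadth-first search from $z$ in $G\cup R$.

Suppose that at most $m$ nodes have been reached, where $m\ge\xi$. The number of edges of $R$ that lead to new nodes is dominated by a binomial variable of mean at most $\lambda m$. By the exponential Markov inequality it exceeds $(2\lambda+1)m$ with probability at most $\exp(-m)\le\exp(-\xi)$. So, except with probability $2L\exp(-\xi)$, the ball of radius $2L$ has at most $j=(\Delta+2\lambda+2)^{2L}\xi$ nodes. On $\mathcal E$ this ball contains $X_z$.

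*The attachments are not too rare.* There are at most $\exp(K^Lj)$ rooted patterns with at most $j$ nodes. Indeed, a pattern is determined by a rooted spanning tree with marks and attributes, together with the neighbors of each node inside its piece. Summing (3) with $S=\{z\}$ over these patterns gives, for every $\omega>0$,
$$\Pr\big(\mathcal E,\ z\in F,\ |X_z|\le j,\ w(X_z)<\omega\big)\le\exp(K^Lj)K^j\omega .$$
Choose $\omega$ so that the right side is $\exp(-\xi)$. After enlarging $K$, we conclude that on $\mathcal E$
$$|X_z|\le K^L\xi\quad\text{and}\quad w(X_z)\ge\exp(-K^L\xi)\quad\text{for all }z\in V(F),\tag{7}$$
except with probability $(2L+1)(\log n)^{6-9}=o((\log n)^{-2})$.

*The cores are small.* The number of non-backtracking walks of length at most two from a node $z$ of $G'$ is
$$1+\sum_{z'\sim z}\deg(z')\le1+(\Delta+r)\Delta+2r\le Kr.$$
A walk of length at most $L$ splits into $\ell$ such walks. Every $Y\in\mathcal Y$ thus has a core with at most $(Kr)^\ell$ nodes.

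Under (7), the bounds (6) give $|Y|\le\log n$. Then (5), (6) and (7) give, for a constant $K_1$ independent of $L$ and $c$,
$$\log\big(K^{|Y|}/w(Y)\big)\le K_1^Lr^\ell\log\log n\le\tfrac14\log n .$$
Each of the at most $2(\log n)^{12}$ summands in (4) is therefore at most $n^{-1/4}$. This proves the bound on $D$, and (1) gives the bound on $r_a^*$.

**Upper bound.** The classes $\mathcal H_L$ increase with $L$, and $\Lambda^{1/\ell}$ is bounded at $\ell=\lfloor\log\log n\rfloor$. We may therefore assume $L=2\ell-1$ and $\ell\le\log\log n$.

Let $T_t$ be the rooted tree of depth $L$ in which nodes of even depth have $t$ children and nodes of odd depth below $L$ have one child. Set $t=\lceil K_2\Lambda^{1/\ell}\rceil$ for a large constant $K_2$. Call a node $z$ *heavy* if $U_L(z)$ contains $T_{t+\Delta+2}$ with the same root. The classifier that outputs $y$ exactly when no node is heavy belongs to $\mathcal H_L$.

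*The clean graph has no heavy node.* Write $\phi(G)=B\cup R$ and apply (C1) with $r=0$. Let $N_z$ be the subgraph induced by the nodes within distance $L$ of $z$. We claim that with probability $1-o(1)$, for every $z$, removing at most one edge from $N_z$ leaves no noise edge on a cycle.

Otherwise a noise edge $e_1$ lies on a cycle of $N_z$, and a noise edge $e_2$ lies on a cycle of $N_z-e_1$. By (C2), $e_1$ lies on the cycle of a connected subgraph $H_1\ni z$ with at most $2L+1$ edges. All nodes of $N_z-e_1$ are then within distance $3L$ of $z$. So $e_2$ lies on the cycle of a connected subgraph $H_2\ni z$ of $N_z-e_1$ with at most $6L+1$ edges. The graph $(H_1\cup H_2)-e_1-e_2$ is connected. Applying (C1) to a spanning tree bounds the probability, over all $z$, by $nK^Lp_+^2=o(1)$. This proves the claim.

Suppose that the claim holds and $z$ is heavy. At each even-depth node of the copy of $T_{t+\Delta+2}$, discard the children reached by kept edges and those that project to an end of the removed edge. We lose at most $\Delta+2$ children each time. What remains contains a copy of $T_t$ that avoids the removed edge and has no two adjacent kept edges.

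This copy projects injectively into $\phi(G)$. Otherwise one of its paths would project to a closed non-backtracking walk. A shortest closed subwalk would then be a cycle with a noise edge, contrary to the claim.

The tree $T_t$ has $b\ge t^{\ell-1}$ nodes of even depth, at most $2tb$ edges, and $(t!)^b$ automorphisms that fix the root. For large $K_2$ we have $d^{2t}/t!\le t^{-t/2}$. By (C1), the probability that $T_t$ embeds into $\phi(G)$ is at most
$$n\big(d^{2t}/t!\big)^b\le n\exp\big(-\tfrac12t^\ell\log t\big)\le n\exp\Big(-\frac{K_2^\ell}{4\ell}\log n\Big)\le\frac1n .$$
Here we used $\log t\ge(\log\log n)/(2\ell)$ and $K_2\ge8$. The classifier thus outputs $y$ on $\phi(G)$ with probability $1-o(1)\ge p$.

*The attack.* Join two nodes to the same $\lceil Kt\rceil$ other nodes, which takes $O(\Lambda^{1/\ell})$ additions. Each common neighbor survives independently with probability $(1-p_-)^2$. For large $K$, at least $t+\Delta+3$ survive with probability above $1/2$. Walks that alternate between the two hubs then show that both are heavy, so the attacked graph is not certified. $\square$

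### Proof (Proposition 5)

In this proof the constants may also depend on $L$, $M$ and $\theta$.

*A convergent series.* Fix $x\ge1$ and $\beta>0$. Let $\Psi_j$ be the sum of $\nu(P)=x^{|P|}\mathrm{aut}(P)^{-\beta}$ over the rooted patterns in which at most $j$ noise edges separate any node from the root. In this sum we allow pieces of all types, so $\Psi_j$ does not depend on $G$ or $n$. We show by induction that $\Psi_j<\infty$.

For $j=0$ the sum has finitely many terms. For $j>0$, a pattern is specified by its rooted root piece $J$ and, for each node of $J$, a multiset of patterns counted by $\Psi_{j-1}$. If $P$ occurs $i$ times at one node, it contributes a factor $i!\,\mathrm{aut}(P)^i$ to the number of automorphisms that fix $J$ pointwise. Hence
$$\Psi_j\le\sum_{J}\Big(x\prod_P\Phi(\nu(P))\Big)^{|J|},\qquad \Phi(t)=\sum_{i\ge0}\frac{t^i}{(i!)^\beta}.$$
The function $\Phi$ is entire with $\Phi(0)=1$, and $\sum_P\nu(P)=\Psi_{j-1}$ is finite. So the product converges.

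*One edge.* Apply (4) with $G'=G$ and $r=0$. Now $|F|$, $|\mathcal Y|$ and the sizes of the cores are bounded. The lifts of $z$ within distance $L-1$ of a node of the universal cover correspond to non-backtracking walks of length at most $L-1$ in $F$ or $F-e$. Both are subgraphs of $G$, so each $X_z$ occurs at most $M$ times in any $Y\in\mathcal Y$.

Thus $|Y|\le K+M\sum_z|X_z|$. By (5), the sum inside (4) is at most
$$n^{-1/2}\prod_{z\in V(F)}K^{|X_z|}w(X_z)^{-M/2}.$$
We use $\min(1,t)\le t^{2\theta}$ and apply (3) to each of the boundedly many possible node sets $S$ of $F$. With $\beta=1-\theta M>0$ this gives
$$D(G,G-e)\le Kn^{-1/2}+n^{-\theta}\sum_S\Big(\sum_PK^{|P|}w(P)^\beta\Big)^{|S|},$$
where $P$ ranges over the rooted patterns whose nodes are within distance $2L$ of the root. Since $w(P)\le1/\mathrm{aut}(P)$, the inner sum is at most $\Psi_{2L}$ with $x=K$. Hence $D(G,G-e)=O(n^{-\theta})$.

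*Many edges.* Pass from $G$ to $G\cap\tilde G$ and on to $\tilde G$, one edge at a time. Every intermediate graph is admissible with multiplicity at most $M$. The triangle inequality and (1) finish the proof. $\square$

### Proof (Proposition 6)

(i) The histogram determines the number of edges. Under the noise this number has variance at most $(\Delta+\lambda)n$, for $G$ and for all its subgraphs. Deleting $r$ edges lowers its mean by $r(1-p_--p_+)$. Take $r=\lceil C\sqrt n\rceil$ and a threshold halfway between the two means. For large $C$, Chebyshev's inequality shows that the count exceeds the threshold with probability at least $p$ before the attack and less than $1/2$ after it.

(ii) Put $\gamma=1/M+\varepsilon/2$ and $t=\lceil\gamma\Lambda\rceil$, so that $t!=n^{\gamma+o(1)}$ and $K^t=n^{o(1)}$. *Flag* a node $z$ if $U_L(z)$ has at least $M$ nodes of depth at most $L-1$ and degree at least $t$. The histogram determines the number of flagged nodes.

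Consider $\phi(G_0)$. Suppose that two distinct non-backtracking walks of length at most $L-1$ from $z$ have the same end. Their union contains a cycle of length at most $2L-2$. This cycle does not lie in $G_0$, so it has a noise edge. By (C1) this happens with probability $O(1/n)$.

Otherwise, a flagged $z$ is the root of a subtree of $\phi(G_0)$ with at most $ML$ edges that contains $M$ distinct nodes of degree at least $t$ in $\phi(G_0)$. Each of them has at least $t'=t-\Delta-ML$ edges of $R$ that leave the node set of the tree. For a fixed tree these $M$ events are independent of each other and of the edges of the tree. Each has probability at most $\lambda^{t'}/t'!=n^{-\gamma+o(1)}$. By (C1) the total probability is at most $n^{-M\gamma+o(1)}=o(1/n)$. The expected number of flagged nodes is thus $O(1)$, and with probability $1-o(1)$ it is below $\log n$.

Now consider $\phi(G_1)$. In each copy of $Q$ choose nodes $z,z'$ joined by $M$ non-backtracking walks of length at most $L-1$. The node $z$ is flagged if all edges of the copy survive and $z'$ has at least $t$ edges of $R$ to the $n-o(n)$ nodes outside all copies. These events are independent across copies, and each has probability $n^{-\gamma+o(1)}$. The number of flagged nodes therefore dominates a binomial variable of mean $n^{\varepsilon/2+o(1)}$, and exceeds $\log n$ with probability $1-o(1)$. $\square$

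## B Limitations

The results are asymptotic. We did not optimize the constants or run experiments, and we claim no improvement at the sizes of current benchmarks. For multiplicity at least $3$ the deletion exponent is optimal in the worst case, but we do not determine it for every individual graph.

We treat graph-level predictions and bounded degrees. Models that are more expressive than color refinement are not covered. Some condition on the attributes is unavoidable: if they identify the nodes, a single layer recovers the adjacency matrix and the model-agnostic certificate is tight.
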